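# Monotonic Policy Iteration Terminates: Nearly Tight Bounds for the Average Total Variation Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy improvement bound suggests an algorithm: maximize the bound, and repeat. Achiam (2016) proved a bound whose penalty is an average total variation distance, relaxed its coefficient, and obtained Easy Monotonic Policy Iteration (EMPI). We ask where this iteration ends and how long it takes. With the relaxed coefficient and a discount $\gamma>1/2$, it never moves. With the original coefficient, it reaches an exactly optimal policy in $O(mH^2D\log(HD))$ iterations. Here $m$ counts state-action pairs, $H=1/(1-\gamma)$, and $1/D$ is the smallest starting probability. The count does not depend on rewards, transitions, action gaps or the initial policy, so it is strongly polynomial for a uniform start and a fixed discount. The product $mD$ is essentially optimal: for every $\delta>0$ there is a fixed discount at which $\Omega((mD)^{1-\delta})$ iterations can be needed. On $n$ states, this gives $\Omega(n^{2-\delta})$ iterations from a uniform start and $2^{\Omega(n)}$ from a skewed one.

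## 1 Introduction

Several reinforcement learning methods choose the next policy by maximizing a lower bound on its return. The approach began with conservative policy iteration (Kakade & Langford, 2002) and continued with safe policy iteration (Pirotta et al., 2013) and trust region policy optimization (TRPO; Schulman et al., 2015). Achiam (2016) replaced the maximum policy divergence in these bounds by an average, and his bound later became the basis of constrained policy optimization (Achiam et al., 2017). It guarantees that returns do not decrease, but leaves open whether they approach the optimum.

The convergence guarantees we know of for such methods depend on a target accuracy or on the numbers defining the MDP. Kakade and Langford's iteration count is polynomial in the inverse accuracy. Metelli et al. (2021) prove finite convergence of safe policy iteration, with a count that depends on gaps of the instance. Liu et al. (2023) prove a result of the same kind for projected policy gradient. Counts free of gaps are known for methods that jump between deterministic policies: the simplex method and Howard's policy iteration (Ye, 2011; Hansen et al., 2013; Scherrer, 2016), and recently dual-averaged policy iteration (Nanda & Chen, 2026). Those proofs show that a sufficiently bad action is eventually never selected. This is not enough for conservative updates, which might leave such an action with a small positive probability forever.

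Here we prove a gap-free count for the exact maximization of Achiam's bound. To our knowledge it is the first for a method that maximizes an improvement bound. It rests on a feature that EMPI discards: the penalty coefficient depends on the *new* policy. We then prove a lower bound that nearly matches the count in both the size of the MDP and the starting distribution. Throughout, the policy class is unrestricted and advantages are exact.

## 2 Preliminaries

Consider an MDP with $n$ states, $m$ state-action pairs, real rewards $R(s,a)$, transitions $P$, discount $\gamma\in(1/2,1)$, and a starting distribution $\mu$ of full support. Action sets may depend on the state. Put
$$H=\frac1{1-\gamma},\qquad c=\frac{2\gamma}{1-\gamma},\qquad D=\frac1{\min_s\mu(s)},$$
so that $c>2$ and $c+1\le 2H$. We use the standard $V^\pi,Q^\pi,A^\pi$ and $J(\pi)=\mathrm E_{s\sim\mu}V^\pi(s)$. Stars mark optimal quantities. The *weight* of a state is
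$$x^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi)=Hd^\pi(s).$$
Weights sum to $H$, and $x^\pi\ge\mu$.

Fix a current policy $\pi$ and write $x=x^\pi$. The *gap* of an action and the *deficit* of a state are
$$\Delta(s,a)=\max_{a'}Q^\pi(s,a')-Q^\pi(s,a),\qquad G(s)=\sum_a\pi(a|s)\Delta(s,a)=\max_aA^\pi(s,a).$$
An action is *greedy* if its gap is zero, and $\pi$ is optimal exactly when $G\equiv0$. For a candidate $\pi'$, let
$$g(s)=\sum_a\pi'(a|s)A^\pi(s,a),\qquad \tau(s)=\tfrac12\sum_a|\pi'(a|s)-\pi(a|s)|,$$
and put $\epsilon^{\pi'}=\max_s|g(s)|$ and $\bar\tau=\sum_sx(s)\tau(s)$.

We use two published facts, the performance difference identity (Kakade & Langford, 2002) and Lemma 3 of Achiam (2016):
$$J(\pi')-J(\pi)=\langle x^{\pi'},g\rangle,\qquad \|x^{\pi'}-x\|_1\le c\bar\tau. \tag{1}$$
Together they give Achiam's Corollary 1,
$$J(\pi')-J(\pi)\ \ge\ B_\pi(\pi'):=\langle x,g\rangle-c\,\epsilon^{\pi'}\bar\tau. \tag{2}$$

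EMPI maximizes a relaxation of this bound. It picks a function $f$ on states, sets $\delta_f(s,a)=R(s,a)+\gamma\mathrm E[f(s')\mid s,a]-f(s)$, and maximizes
$$\sum_sx(s)\Big[\sum_a\big(\pi'(a|s)-\pi(a|s)\big)\delta_f(s,a)-c\|\delta_f\|_\infty\tau(s)\Big].$$
If $\delta_f\equiv0$, every policy is optimal. In all other cases the algorithm is stuck.

**Proposition 1.** *If $\delta_f\not\equiv0$, the only maximizer of the EMPI objective is $\pi'=\pi$.*

*Proof.* The bracket is at most $(2-c)\|\delta_f\|_\infty\tau(s)$, and $c>2$. ∎

We therefore study (2) itself. We will need the fact that half of its penalty is slack when $g\ge0$. The centering in the proof is also used by Pirotta et al. (2013).

**Lemma 1.** *If $g\ge0$, then $J(\pi')-J(\pi)\ge B_\pi(\pi')+\frac12c\,\epsilon^{\pi'}\bar\tau$.*

*Proof.* The entries of $x^{\pi'}-x$ sum to zero. So by (1),
$$\langle x^{\pi'}-x,g\rangle=\langle x^{\pi'}-x,\ g-\epsilon^{\pi'}/2\rangle\ge-\tfrac12c\,\epsilon^{\pi'}\bar\tau.\qquad∎$$

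## 3 Main Results

In the lemmas of this section, $\pi$ is not optimal and $\pi'$ is any maximizer of $B_\pi$. We write $\Gamma=J^*-J(\pi)>0$, and call $\epsilon^{\pi'}$ the *cap* of the iteration.

We first describe $\pi'$. For $\epsilon\ge0$, define the fractional knapsack value
$$b_s(\epsilon)=\max\Big\{\sum_ay_a\big(\Delta(s,a)-c\epsilon\big)\ :\ 0\le y_a\le\pi(a|s),\ \ \sum_ay_a\Delta(s,a)\le\epsilon\Big\}, \tag{3}$$
and let $\beta(\epsilon)=\sum_sx(s)b_s(\epsilon)$. Note that $0\le b_s(\epsilon)\le\epsilon$.

**Lemma 2.** *The cap $\epsilon=\epsilon^{\pi'}$ is positive, maximizes $\beta$, and satisfies $B_\pi(\pi')=\beta(\epsilon)$. At each state, $\pi'$ removes masses $y_a$ that solve (3) and gives them to greedy actions. Consequently $g\ge0$, and:*

- *actions with gap below $c\epsilon$ lose nothing;*
- *actions with gap above $c\epsilon$ are drained in decreasing order of gap, until all are empty or $g(s)=\epsilon$.*

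*Proof.* Fix a state and any $\epsilon>0$, and maximize $g(s)-c\epsilon\tau(s)$ subject to $|g(s)|\le\epsilon$. Not moving is feasible, so a maximizer has $g(s)\ge c\epsilon\tau(s)$.

Suppose a non-greedy action gains mass. Redirecting that mass to a greedy action raises $g(s)$ without raising $\tau(s)$. Shrinking the whole move then restores $g(s)$ and lowers $\tau(s)$, a contradiction. So only greedy actions gain, and the problem reduces to (3).

It follows that $B_\pi(\tilde\pi)\le\beta(\epsilon^{\tilde\pi})$ for every policy $\tilde\pi$. Conversely, solutions of (3) for any $\epsilon$ define a policy with $\epsilon^{\tilde\pi}\le\epsilon$, and hence with $B_\pi(\tilde\pi)\ge\beta(\epsilon)$. Thus $\max B_\pi=\max\beta$, and the cap of $\pi'$ attains this maximum. The cap is positive because $\beta(0)=0$, while $G\not\equiv0$ makes $\beta$ positive for small $\epsilon>0$. Since $x>0$, the policy $\pi'$ must be optimal in every state's problem.

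Finally, an action with gap $\Delta>0$ earns $1-c\epsilon/\Delta$ per unit of budget in (3), which gives the stated order. ∎

Next we show that each iteration closes a fixed fraction of the distance to optimality.

**Lemma 3.** *For every $t>0$,*
$$J(\pi')-J(\pi)\ge\frac t{4c}\,\mu\{s:G(s)\ge t\}. \tag{4}$$
*In particular, $J^*-J(\pi')\le\big(1-\frac1{8H^2D}\big)\Gamma$.*

*Proof.* Take $\epsilon=t/(2c)$. If $G(s)\ge t$, then $y_a=\epsilon\,\pi(a|s)/G(s)$ is feasible in (3), with value $\epsilon-c\epsilon^2/G(s)\ge\epsilon/2$. Now use (2), Lemma 2 and $x\ge\mu$. For the second claim take $t=\max_sG(s)$, and note that $\Gamma\le Ht$ by (1). ∎

Geometric convergence does not imply termination. The next lemma shows that bad actions receive probability exactly zero. Let
$$\Delta^*(s,a)=V^*(s)-Q^*(s,a),\qquad K=16H^2D^2,$$
and call an action *large* if $\Delta^*(s,a)\ge K\Gamma$.

**Lemma 4.** *Large actions are not greedy. If no $\Delta^*(s,a)$ lies in $(\Gamma/K,K\Gamma)$, then $\pi$ gives positive probability to some large action, and $\pi'$ gives probability zero to all of them.*

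*Proof.* We have $0\le V^*-V^\pi\le D\Gamma$, and therefore
$$G\le D\Gamma,\qquad|\Delta-\Delta^*|\le D\Gamma. \tag{5}$$
So a large action has $\Delta\ge(K-D)\Gamma>0$.

Applying the identity in (1) to $\pi$, with an optimal policy as the baseline, gives
$$\Gamma=\sum_{s,a}x(s)\pi(a|s)\Delta^*(s,a).$$
Under the hypothesis, actions that are not large contribute at most $H\Gamma/K$. Large actions therefore contribute at least $(1-H/K)\Gamma>0$.

*The bound is nearly exact.* By (5), emptying every large action is feasible in (3) with budget $D\Gamma$. Each large action satisfies
$$\Delta-cD\Gamma\ge\Delta^*-(c+1)D\Gamma\ge(1-2HD/K)\Delta^*.$$
Hence
$$B_\pi(\pi')\ge\beta(D\Gamma)\ge(1-3HD/K)\Gamma\ge\Gamma/2.$$

*The step is short.* Let $\epsilon=\epsilon^{\pi'}$. The true improvement is at most $\Gamma$, so Lemma 1 gives $c\epsilon\bar\tau\le6HD\Gamma/K$. Also $H\epsilon\ge B_\pi(\pi')\ge\Gamma/2$. Therefore
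$$c\bar\tau\le\frac{12H^2D}K=\frac3{4D}. \tag{6}$$

*A short step leaves no large action behind.* Suppose $\pi'(a|s)>0$ for a large action with gap $\Delta$. For small $\eta>0$, raise the budget to $\epsilon+\eta$ and raise $y_a$ at $s$ by $\eta/\Delta$. This is feasible in (3), so
$$\beta(\epsilon+\eta)\ge\beta(\epsilon)+\eta\Big[x(s)\Big(1-\frac{c(\epsilon+\eta)}\Delta\Big)-c\bar\tau\Big].$$
By (5), $\epsilon\le D\Gamma$, so $c\epsilon/\Delta\le2HD/(K-D)\le1/15$. Since $x(s)\ge1/D$, inequality (6) makes the bracket positive for small $\eta$. This contradicts Lemma 2. ∎

The iteration bound follows by counting.

**Theorem 1.** *From any initial policy, any sequence with $\pi_{i+1}\in\arg\max B_{\pi_i}$ reaches an optimal policy after at most*
$$(m-n)\big(2+32H^2D\ln(4HD)\big)$$
*iterations.*

*Proof.* At most $m-n$ pairs have $\Delta^*>0$. For each of them, Lemma 3 allows at most $1+8H^2D\ln K^2$ iterations with $\Gamma\in(\Delta^*/K,K\Delta^*)$.

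In every other iteration with $\Gamma>0$, Lemma 4 takes the probability of some large action from positive to zero. Since $\Gamma$ never increases, that action stays large and is never greedy again. By Lemma 2 it never regains mass. So there are at most $m-n$ such iterations. ∎

*Remark.* Charging a block of iterations to each suboptimal action is Ye's (2011) idea. Separating a few critical scales from ranges crossed in one step recalls the interior-point analysis of Vavasis and Ye (1996). What is new is Lemma 4, which shows that maximizing (2) makes those crossings without a rounding step. Ties among optimal actions need no special treatment.

For approximate optimality, the size of the MDP drops out.

**Corollary 1.** *Suppose rewards lie in $[0,1]$. Let $C=\max_sd^{\pi^*}(s)/\mu(s)$ and $\eta\in(0,1]$. Then $J^*-J(\pi_i)\le\eta$ for all $i\ge16CH^2\ln^2(2H^2/\eta)$.*

*Proof.* Let $\kappa=J(\pi')-J(\pi)$. By (4), $d^{\pi^*}\{G\ge t\}\le4cC\kappa/t$. Using (1) and splitting the integral at $\Gamma/(2H)$,
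$$\Gamma\le H\int_0^Hd^{\pi^*}\{G\ge t\}\,dt\le\frac\Gamma2+8CH^2\kappa\ln\frac{2H^2}\Gamma.$$
While $\Gamma>\eta$, each iteration thus removes at least a fraction $1/(16CH^2\ln(2H^2/\eta))$ of $\Gamma$. Initially $\Gamma\le H$. ∎

## 4 Unrelaxed Monotonic Policy Iteration

Lemma 2 reduces the maximization of (2) to a search over one scalar.

> **Algorithm 1: Unrelaxed EMPI.** Start from any policy $\pi$ and repeat:
> 1. Compute $x^\pi$ and $Q^\pi$. Stop if $G\equiv0$.
> 2. Choose $\epsilon\in\arg\max\beta$.
> 3. At each state, solve (3) and move the masses $y_a$ to a greedy action.

Since $g\ge0$, the identity in (1), applied to each starting state, gives $V^{\pi'}\ge V^\pi$ everywhere. The distribution $\mu$ used by the algorithm can therefore be chosen freely without losing monotonicity for the true one. The uniform choice gives $O(n(m-n)H^2\log(nH))$ iterations. This is Ye's bound for the simplex method multiplied by $H$.

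Some dependence on $H$ is unavoidable. Every step has $c\epsilon\tau(s)\le g(s)\le\epsilon$, so moving all the mass off one action takes at least $c$ iterations.

### 4.1 Implementing the update

At state $s$, sort the positive gaps as $\Delta_1\ge\Delta_2\ge\cdots$. Let $p_i$ be the corresponding probabilities and $Z_i=\sum_{j\le i}p_j\Delta_j$. Then
$$b_s(\epsilon)=\sum_i\big(\min\{Z_i,\epsilon\}-\min\{Z_{i-1},\epsilon\}\big)\,(1-c\epsilon/\Delta_i)_+.$$
Each term is piecewise quadratic with at most three breakpoints. One sort and one sweep therefore maximize $\beta$ exactly in $O(m\log m)$ arithmetic operations. Step 1 takes $O(n^3+mn)$ more. We count arithmetic operations and make no claim about the bit length of the iterates.

## 5 A Nearly Matching Lower Bound

The starting distribution affects an update only through the scalar $\epsilon$, so the factor $D$ in Theorem 1 might look like an artifact of the proof. We show that it is needed, and that it multiplies $m$.

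We first build a nested counter, in the tradition of Klee and Minty (1972) and Melekopoglou and Condon (1994), that runs for nearly $D$ iterations. We then make it run again at nearly $m$ different scales.

Let $k$ be a large integer and choose $\gamma$ so that $c=2k+\frac14$. Let $L,N\ge2$ be integers and $q=\lceil\log_2(N+2)\rceil$. Unsubscripted $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$, uniformly in everything else. We rescale $\mu$ to have least entry $1$, which does not change the maximizers of $\beta$. Its entries, the *start weights*, then sum to $D$.

### 5.1 Dominant states

A state is *pending* if $G>0$. Other states contribute nothing to $\beta$ and do not move. Suppose a pending state has mass on only one non-greedy action, with gap $\Delta$, and put $u=\Delta/(2c)$. Then
$$b_s(\epsilon)=\min\{G,\epsilon\}\,\big(1-\epsilon/(2u)\big)_+. \tag{7}$$
This function is $1$-Lipschitz and at most $\min\{G,u\}$. If $c\epsilon<\Delta$, and the greedy action and the two relevant $Q$-values stay fixed, the state's deficit falls and its value rises by $\min\{G,\epsilon\}$.

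For $\xi<1/8$, call such a state *$\xi$-dominant* if the total contribution of all other states to $\beta$ is $\xi x(s)$-Lipschitz and at most $x(s)u/8$.

**Lemma 5.** *If a $\xi$-dominant state has $G\ge u/4$, then the cap satisfies*
$$\min\{G,(1-\xi)u\}\le\epsilon\le\min\{G,(1+\xi)u\}.$$
*Suppose a state starts with $G=\Delta$, keeps its greedy action and its gap, and is $o(1/k)$-dominant while pending. Then it finishes in $4k+1$ iterations, whose caps lie in $[u/4,(1+o(1))u]$ and sum to exactly $\Delta$.*

*Proof.* Since $b_s(u/4)=7u/32>u/8$, the cap is below $2u$. On $(0,2u)$, the slope of $b_s$ is $1-\epsilon/u$ for $\epsilon<G$, and $-G/(2u)\le-1/8$ for $\epsilon>G$. So in this range $\beta$ is strictly increasing to the left of the stated interval and strictly decreasing to its right.

For the second claim, $\Delta=(4k+\frac12)u$. After $4k$ iterations the deficit is $(\frac12+o(1))u$, and the next cap equals it. ∎

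### 5.2 The counter

An action *leads to $s'$ with strength $\lambda$* if $\gamma P(s'|s,a)=\lambda$. Unassigned probability goes to an absorbing sink with reward zero. Unspecified start weights are $1$. Set
$$\theta_j=(14c)^{-j-1},\qquad T_j=\tfrac74c\,\theta_j=\tfrac18\theta_{j-1},\qquad\alpha_j=T_j-(k+\tfrac34)\theta_j=(\tfrac52+o(1))k\theta_j,$$
$$\Lambda=k\ln^2k,\qquad w_j=k^2q^2\Lambda^j.$$

Level $0$ consists of two *signals*, $(0,0)$ and $(0,1)$, whose values are the counter's input. Each level $1\le j<L$ contains the states in the table. Level $L$ contains only its clock.

| State | Nominal gap $\bar\Delta$ | Start weight | Cost of action $h$ |
|---|---|---|---|
| signal $(j,i)$, $0\le i\le k$ | $\alpha_j+k\theta_j/2$ | $1$ | $i\theta_j/2$ for even $h$; $(k-i)\theta_j/2$ for odd $h$ |
| starter | $\alpha_j+\theta_j/4$ | $w_j\ln k$ | $0$ |
| clock | $T_j$ | $w_j$ | $0$ |

Costs are negative rewards. Each state of level $j\ge1$ has one action $h$ for each signal $(j-1,h)$. That action leads to the signal with strength $2\bar\Delta/\theta_{j-1}$. This strength is at most $1/4$, with equality for clocks. No state outside the counter leads into it.

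The *leader* of a level is its signal of highest value, and its *lead* is its margin over the others. Level $j$ is *at rest* if all its states deterministically choose the leader of level $j-1$. We use two facts.

**(F1)** If the lead at level $j-1$ is at least $\theta_{j-1}/5$, choosing the leader is the unique greedy action throughout level $j$. For a signal, this is because the lead is worth at least $\frac25\bar\Delta>k\theta_j/2$, which bounds the differences in cost.

**(F2)** If all states of a level $1\le j<L$ play the same action, then its lead is $\theta_j/2$. Its leader is $(j,0)$ if that action is even and $(j,k)$ if it is odd.

**Lemma 6.** *Let $1\le j\le L$. Suppose that at some iteration all states of level $j$ play $h$, all levels $j'>j$ are at rest, and*
$$V(j-1,h')=V(j-1,h)+\theta_{j-1}/2\quad\text{for some }h'=h\pm1.$$
*Let $t$ be the sum of the caps from then on. Assume that, as long as $t\le T_j$:*

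*(a) these two values stay fixed, and $(j-1,h')$ leads by at least $\theta_{j-1}/5$;*

*(b) the contribution to $\beta$ from outside levels $j,\dots,L$ is $3w_{j-1}$-Lipschitz and at most $3w_{j-1}\theta_{j-1}$.*

*Then $t$ reaches exactly $T_j$, after at least $k^{L-j+1}$ iterations, and levels $j,\dots,L$ are then at rest.*

*Proof.* We use downward induction on $j$ and drop the subscript $j$. Note that
$$k\le w_{j-1}=w/\Lambda,\qquad w_{j-1}\theta_{j-1}=o(w\theta). \tag{8}$$
For $j=L$, the clock has gap $T$ and $u=7\theta/8$. It is $o(1/k)$-dominant by (b) and (8), so Lemma 5 gives the claim.

Let $j<L$. Assume $h$ is even; otherwise exchange the roles of $i$ and $k-i$. By (F1), $h'$ is greedy throughout the level. The gap of action $h$ is

- $\alpha+i\theta$ at signal $i$;
- $\alpha+\theta/4$ at the starter;
- $T=\alpha+(k+\frac34)\theta$ at the clock.

All these states have $(\frac58-o(1))\theta\le u\le\frac78\theta$. Every cap below will be less than $\theta<\alpha/c$. Hence a state with gap $\Delta$ has deficit $(\Delta-t)_+$, and up to a common constant,
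$$V(j,i)=\min\{t,\alpha+i\theta\}-i\theta/2. \tag{9}$$

*Stage 1: signal $0$ finishes.* While $t\le\alpha+\theta/4$, signal $0$ leads by at least $\theta/4$. By (F1) and (F2), levels $j'>j$ stay at rest and are not pending. The clock of level $j+1$ gives signal $0$ weight at least $\Lambda w/4$, and the other signals of level $j$ have weight $1$.

The contribution of all states other than signal $0$ is $O(w\ln k)$-Lipschitz and of size $O(w\theta\ln k)$. So signal $0$ is $o(1/k)$-dominant, and $t$ reaches exactly $\alpha$.

*Stage 2: the starter finishes.* The starter now has deficit $\theta/4=(\frac25+o(1))u$ and weight $w\ln k$. The remaining contribution is $O(w)$-Lipschitz and of size $O(w\theta)$. By Lemma 5, the next cap is exactly $\theta/4$.

*Stage 3: the clock ticks.* We claim that the following happens for $i=1,\dots,k$ in turn. One iteration has cap $(\frac78+o(1/k))\theta$. Then level $j+1$ runs as in the lemma, with caps summing to $T_{j+1}=\theta/8$.

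Before the $i$th tick, levels $j'>j$ are at rest and not pending. The pending signals of level $j$ are chosen by no state, so they have weight $1$. By (b) and (8), the clock is $o(1/k)$-dominant. Its deficit is at least $(\frac32-o(1))\theta$, so Lemma 5 gives the claimed cap. Summing the caps so far,
$$t=\alpha+(i+\tfrac18+o(1))\theta.$$
By (9), signals $0,\dots,i$ have now finished, and $V(j,i)=V(j,i-1)+\theta/2$. Level $j+1$ still plays $i-1$, and the later levels are at rest by (F2).

Consider any further iterations whose caps sum to at most $\theta/8$. They keep $t\le\alpha+(i+\frac14+o(1))\theta<T$. By (9), signal $i$ keeps a lead of at least $(\frac14-o(1))\theta$, so (a) holds for level $j+1$.

During these iterations level $j+1$ uses only actions $i-1$ and $i$. The pending states of level $j$ therefore have total weight at most $w+k$. By (8),
$$3w_{j-1}+w+k\le3w,\qquad3w_{j-1}\theta_{j-1}+(w+k)\theta\le3w\theta,$$
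so (b) also holds for level $j+1$. The induction hypothesis proves the claim.

*Stage 4: the clock finishes.* The clock's deficit is now $(\frac12+o(1))\theta=(\frac47+o(1))u$, and it is still dominant. The next cap equals this deficit. Then $t=T$, and levels $j,\dots,L$ are at rest. Level $j+1$ ran $k$ times, which gives the iteration count. ∎

### 5.3 Restarting the counter

**Theorem 2.** *Fix a sufficiently large $k$ and the corresponding $\gamma$. For all $L,N\ge2$, there is an MDP with*
$$n=O_k(L+\log N),\qquad m=O_k(L+N\log N),\qquad D=O_k\big((k\ln^2k)^L\log^2N\big),$$
*and an initial policy from which every run of Algorithm 1 takes at least $Nk^L$ iterations.*

*Proof.* We add two *hubs* $U_0,U_1$, each of start weight $w_{L+1}$, and $2q$ *gates* for each hub. Let $p=1/(4cN)$. Take $\rho>0$ sufficiently small in terms of $k,L,N$, and in particular such that
$$\frac{4q\rho}p<\frac{c\,\theta_L}{10HD}. \tag{10}$$

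*Wiring the counter.* Signal $(0,h)$ has one action, with reward zero, which leads to $U_h$ with strength $\theta_0(1+\rho)/(2(1-\rho))$. Replace each cost $\kappa$ in the counter by a transition of strength $\kappa$ to each hub. Strengths still sum to less than $\gamma$.

Suppose the hubs have values $-\rho^{e-1}$ and $-\rho^e$, and put $\sigma=\rho^{e-1}(1+\rho)$. Then the lead at level $0$ is $\sigma\theta_0/2$, and every cost is multiplied by $\sigma$. So Lemma 6 applies with all values and caps scaled by $\sigma$.

Also, if the hub values lie in $[-M,0]$, then induction on the level puts every $Q$-value of the counter in $[-\theta_0M,0]$.

*Hubs and gates.* For $e=0,\dots,N+1$, hub $U_{e\bmod2}$ has an action called *option $e$*. Assign to the options of each hub distinct $q$-element subsets $S_e$ of its gates, which is possible since $\binom{2q}q\ge2^q$. Option $e$ leads to each gate of $S_e$ with strength $1/(2q)$.

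All gate actions go to the sink. Each gate has a good action with reward zero. For each option $e$ of its hub such that the gate is not in $S_e$, it also has a *bad action of index $e$*, with reward $-4q\rho^e/p$ and initial probability $p$. The good action has the remaining probability. The stated sizes follow.

Choose the reward of option $e$ so that its $Q$-value is $-\rho^e$ when its hub's bad actions of smaller index are empty and those of larger index are untouched. This reward is $-\rho^e+O(q\rho^{e+2})\le-\rho^e/2$.

In that situation, option $e$ is the unique greedy action provided the bad actions of index $e$ retain mass at least $3p/4$. Indeed, an option $e'<e$ has value at most $-\rho^{e'}/2$. An option $e'>e$ reaches a gate outside $S_e$, so it has value at most $-\frac32\rho^e$.

*Epochs.* We show that the run passes through epochs $e=2,\dots,N+1$, each beginning in the following position:

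- The hubs play options $e-2$ and $e-1$, and the counter is at rest.
- Bad actions of index below $e-2$ are empty, and those of index above $e-2$ are untouched.
- Bad actions of index $e-2$ have a common mass of at least $3p/4$.

The initial policy is the one for $e=2$. Each epoch has three steps. In each step we declare some bad actions *dormant* and omit them from (3). We check afterwards that this changes nothing.

*Step A (indices at least $e-1$ dormant).* Only the $q$ gates with a bad action of index $e-2$ contribute to $\beta$. They share one function (7), with $G\le2cp\,u<u$. So the cap is $G$, and these actions are emptied. The hub values do not change, but option $e$ becomes greedy. Option $e-2$ now has gap $\Delta=\rho^{e-2}-\rho^e$.

*Step B (indices at least $e-1$ dormant).* Apart from this hub, only counter states contribute to $\beta$. They play deterministic actions and have gaps at most $\theta_0\rho^{e-2}=o(\Delta)$. Their total weight is $O(w_L)$, since strengths inside the counter are at most $1/4$.

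The hub is therefore $o(1/k)$-dominant, and by Lemma 5 it moves entirely to option $e$. Every cap satisfies $c\epsilon\ge\Delta/8$, so the counter does not move. At the end the hub values are $-\rho^{e-1}$ and $-\rho^e$, and level $0$ has a new leader.

*Step C (indices at least $e$ dormant).* We apply Lemma 6 with $j=1$, at scale $\sigma=\rho^{e-1}(1+\rho)$. While the caps sum to at most $\sigma T_1$, the bad actions of index $e-1$ drain equally. Each gate loses at most $\sigma T_1<q\rho^{e-1}$ of deficit, so these actions keep mass at least $3p/4$. Both hubs stay greedy with fixed values, which gives (a).

The $q$ gates concerned lie outside $S_{e-1}$, so each has weight $1$. Their contribution to $\beta$ is $q$-Lipschitz and at most $4q^2\sigma\le3w_0\theta_0\sigma$, which gives (b). The counter thus runs for at least $k^L$ iterations and comes to rest. This is the starting position of epoch $e+1$.

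*Dormant actions.* Let $z=\rho^{e-2}$ in Steps A and B, and $z=\rho^{e-1}$ in Step C. In each iteration above, the reduced $\beta$ has maximum at least $\theta_Lz/10$. In Step A this follows from $b_s(G)\ge G/2$. In the other steps it follows from $b_s(u/4)=7u/32$ at the dominant state.

Both the reduced and the true $\beta$ are at most $HD\epsilon$, and the true one is no smaller. So every maximizer of either is at least $\theta_Lz/(10HD)$. Dormant actions have gaps at most $4q\rho z/p$, which by (10) is below $c\epsilon$ for all such $\epsilon$. The two functions therefore have the same maximizers and produce the same updates.

There are $N$ epochs, each with at least $k^L$ iterations. ∎

**Corollary 2.** *For every $\delta\in(0,1)$ there is a fixed discount at which Algorithm 1 can require:*

1. *$\Omega((mD)^{1-\delta})$ iterations, throughout the family of Theorem 2;*
2. *$2^{\Omega(n)}$ iterations, with $m=O(n)$;*
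3. *$\Omega(n^{2-\delta})$ iterations, with $m=O(n)$ and uniform $\mu$.*

*The implied constants depend only on $\delta$.*

*Proof.* Fix a large $k$ with $\ln^2k\le k^{\delta/2}$. Then $mD=O_\delta((Nk^L)^{1+\delta})$, which gives the first claim. Taking $N=2$ gives the second.

For the third, take $N=k^L$ and add $F=\lceil D/\gamma\rceil$ states with one action each. Let each lead to every original state $s$ with strength $(\mu(s)-1)/F$, where $\mu(s)$ is the start weight of $s$. Now give every state start weight $1$. The original states keep their weights under every policy, so the run is unchanged. The new MDP has $n,m=\Theta_\delta(D)$ with $D=O_\delta(L^2k^{(1+\delta/2)L})$, and the run takes at least $k^{2L}$ iterations. ∎

In the third case, Theorem 1 gives $O(n^2\log n)$ iterations.

## 6 Implications for Trust Region Policy Optimization

Theorem 1 has no analogue for the bound behind TRPO. In our notation, the total variation form of that bound (Schulman et al., 2015) is
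$$\langle x,g\rangle-4\gamma H^2\,\|A^\pi\|_\infty\max_s\tau(s)^2.$$
Take one state with three actions of rewards $1$, $0$ and $-M$, where $M\ge1$, and start from the second action. Then $\|A^\pi\|_\infty\ge M$ throughout the run, although the third action is never played. Each maximization moves mass at most $1/(8\gamma HM)$, so at least $8\gamma HM$ iterations are needed. Algorithm 1 takes $\lceil2c\rceil$ iterations for every $M$.

The versions of TRPO that penalize or constrain $D_{KL}(\pi\|\pi')$ never reach the optimum in this example. Setting a positive probability to zero makes that divergence infinite.

## 7 Discussion

The coefficient $\epsilon^{\pi'}$ determines the behavior of monotonic policy iteration. Once it is replaced by a constant as in EMPI, the iteration cannot move. When it is kept, it acts as an adaptive threshold on action gaps, and the iteration solves the MDP exactly. The worst-case count is then nearly proportional to $mD$. In particular, weighting the bound by a skewed starting distribution can cost exponentially many iterations, which uniform weights avoid with no loss of monotonicity.

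These results do not give a faster MDP solver, since Howard's method needs only $O((m-n)H\log H)$ iterations (Scherrer, 2016). They also leave two questions open. We have not determined the exponent of $H$, which lies between one and two. Our proofs also use the freedom to change each state separately, so they do not cover parametric policy classes.
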